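# Safe Screening for Sparse Separable Nonnegative Matrix Factorization: Linear Time and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse separable nonnegative matrix factorization (SSNMF) looks for $r$ columns of a matrix, called atoms, such that each of the $n$ columns is a nonnegative combination of $k$ atoms. Nadisic, Vandaele, Cohen and Gillis solve it under an identifiability assumption by first screening the columns, at a worst-case cost of order $n^{k+2}$. We ask whether screening can make the exponent of $n$ independent of $k$ when there are few atoms. For generic mixing coefficients it can: we give a linear-time algorithm that keeps a number of candidates independent of $n$. For arbitrary coefficients, we recover the atoms in expected time $O(n^{\max(1,k-3)}\log n)$. Our main result is that this exponent is optimal up to a constant factor under the randomized exponential time hypothesis. Even with $k+1$ rows and fewer than $32k$ atoms, safely discarding a single column takes time $n^{\Omega(k)}$.

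**Keywords:** Nonnegative Matrix Factorization · Sparsity · Separability · Safe Screening.

## 1 Introduction

Nonnegative matrix factorization (NMF) writes a data matrix $M\in\mathbb R_+^{m\times n}$ as a product $WH$ of nonnegative matrices with inner dimension $r$. In the separable model, the columns of $W$ occur in $M$ and can be found in polynomial time [3]. This model misses any source that lies in the convex hull of the other sources. Nadisic et al. [14] introduced SSNMF, in which the sparsity of $H$ makes such sources identifiable.

In applications, $r$ is small and $n$ is large. The image unmixed in [14] has $r=5$ and almost $10^5$ pixels. This paper studies how the cost of SSNMF grows with $n$.

### 1.1 Sparse Separability

We assume that the columns of $M$ are scaled to unit $\ell_1$ norm and are distinct, and we write $X$ for the set of columns. A nonnegative combination of columns that equals a column is then a convex combination. Let $\operatorname{conv}_k(Y)$ be the set of convex combinations of at most $k$ points of $Y$, where $k\ge2$ throughout.

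**Definition 1.** $M$ is *$k$-sparse $r$-separable* if $X\subseteq\operatorname{conv}_k(W)$ for a set $W\subseteq X$ of $r$ columns, called the *atoms*.

For each non-atom $x$ we fix a *support* $\sigma(x)\subseteq W$ with $|\sigma(x)|\le k$ and $x\in\operatorname{conv}\sigma(x)$. The recovery guarantee of [14] rests on the following condition, which is Assumption 2 there.

**Assumption 1.** No atom $w$ belongs to $\operatorname{conv}_k(X\setminus\{w\})$.

We call such a matrix *identifiable*. The notation $\bar O$ hides factors polynomial in $m$, $r$, $k$ and the bit length of the entries. Once $W$ is known, trying all supports gives $H$ in time $\bar O(r^kn)$, so we concentrate on $W$.

### 1.2 The BRASSENS Algorithm

The algorithm BRASSENS [14] first finds the vertices of $\operatorname{conv}X$ with the successive nonnegative projection algorithm (SNPA) [9]. A sparse variant, kSSNPA, then repeatedly selects the column farthest from the $k$-sparse combinations of the selected columns, until all residuals vanish. A final *postprocessing* keeps the candidates that are not $k$-sparse combinations of other candidates.

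The authors view kSSNPA as safe screening in the sense of [7], since it discards columns without losing an atom. It keeps few candidates in their experiments. Their proven bound, $\bar O(n^{k+2})$, allows it to keep all of them.

### 1.3 Limitations of Greedy Screening

This worst case does occur.

**Proposition 1.** For every $n\ge4$, there is an identifiable matrix with $m=3$, $k=2$ and $r=4$ on which kSSNPA, with the Euclidean norm, ends with all $n$ columns selected.

*Proof.* Let $h_j=8^{-j}$ and $x_j=(\frac{1-h_j}2,\frac{1-h_j}2,h_j)$. Take the columns $e_1,e_2,x_0,\dots,x_{n-3}$, with atoms $e_1,e_2,x_0,x_{n-3}$. SNPA selects $e_1$, $e_2$ and $x_0=e_3$.

Suppose that $e_1,e_2,x_0,\dots,x_j$ are selected, and let $y$ be a nonnegative combination of two of them. If these two are $e_1$ and $e_2$, then $\|x_{j+1}-y\|_2\ge h_{j+1}$. Otherwise we may assume by symmetry that $e_1$ is not used, so that $y_3-2h_jy_1\ge0$. This linear form has norm at most $\sqrt5$ and is at most $-6h_{j+1}$ at $x_{j+1}$. Hence again $\|x_{j+1}-y\|_2\ge h_{j+1}$.

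For $i>j+1$, the residual of $x_i$ is at most $h_i$, using $e_1$ and $e_2$. So $x_{j+1}$ is selected next. The case $j=n-4$ also proves Assumption 1 for $x_{n-3}$, and the other atoms are vertices of $\operatorname{conv}X$. ∎

Is this a weakness of the greedy rule, or does every safe rule fail on some data?

### 1.4 Contributions and Outline

- In Section 2, we state our main result: under the randomized exponential time hypothesis, safe screening takes time $n^{\Omega(k)}$, even when $r=O(k)$. The proof is in Appendix A.
- In Section 3, we propose two algorithms that screen inside low-dimensional subspaces.
- In Section 4, we prove that the first is linear in $n$ on generic data, for every $k$. The second takes expected time $O(n^{\max(1,k-3)}\log n)$ on all identifiable data, which is nearly linear for $k\le4$.

All results concern noiseless data and exact arithmetic.

## 2 Safe Screening for SSNMF

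### 2.1 Problem Statement and Complexity

The least that one can ask of a screening rule is the following.

**Problem 1 (Safe screening).** Given $k$, $r$ and an identifiable $k$-sparse $r$-separable matrix with $n>r$ columns, return one column that is not an atom.

A rule may be randomized, but it must never return an atom. When $n\gg r$, almost every column is a correct answer. The problem is nevertheless hard.

The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT with $\nu$ variables in time $O(2^{c\nu})$.

**Theorem 1.** Assume the randomized ETH. There are constants $\alpha>0$ and $k_0$ with the following property. Fix $k\ge k_0$, and consider identifiable matrices with $m=k+1$ rows, $r=32(k-8)$ atoms and rational entries of at most $L$ bits. Then:

1. no bounded-error algorithm recovers $W$ in time $n^{\alpha k}L^{O(1)}$;
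2. no rule solves Problem 1 in expected time $n^{\alpha k}L^{O(1)}$.

*Proof.* See Appendix A. ∎

In particular, no running time $f(r)\,n^{o(r)}L^{O(1)}$ is possible, whatever the function $f$. The number of rows cannot be lowered: if $m\le k$, Carathéodory's theorem shows that the atoms are the vertices of $\operatorname{conv}X$.

### 2.2 Related Work

The NP-hardness proof in [14] uses matrices that violate Assumption 1 and have many atoms. Har-Peled, Indyk and Mahabadi [10] reduce $k$-SUM to deciding whether a given point is a $k$-sparse combination of given columns, and we borrow their use of indicator coordinates. Their problem corresponds to *checking* Assumption 1. Here the assumption is promised, and an algorithm may choose which columns to examine. We therefore need every redundant column to be hard to certify, although all of them are generated by $O(k)$ atoms.

The lower bound for $k$-SUM under the ETH is due to Pătraşcu and Williams [15], and Arora et al. [3] applied it to general NMF. We do not use the stronger $k$-SUM conjecture, which was recently refuted for odd $k$ [2,5].

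As for upper bounds, postprocessing all columns costs $\bar O(n^{k+1})$. Cardinal and Ooms [4] approximate the nearest simplex spanned by $k$ points in time $O(n^{k-1}\log^mn)$ for fixed $m$. Applying their method to each column would cost $O(n^k\log^mn)$. We know of no better earlier bound under Assumption 1.

The fact that $k+1$ generic points with a common support reveal a subspace is standard in dictionary learning [1,11]. Subspaces containing many data points are also used for nonnegative models in [8,17].

## 3 Proposed Algorithms

Inside a linear subspace $F$ of dimension at most $k$, the sparsity constraint is automatic. Define
$$I(F)=\{x\in X\cap F:\ x\text{ is not a vertex of }\operatorname{conv}(X\cap F)\}.$$
Both algorithms discard only sets of this form.

Algorithm 1 waits until a new candidate lies in the span of at most $k$ earlier ones, and then cleans that whole subspace.

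> **Algorithm 1.** Input: $X$ and $k$.
>
> 1. Set $U=X$ and $S=\emptyset$.
> 2. While $U\neq\emptyset$:
>    - (a) Remove any column $x$ from $U$.
>    - (b) If $x\in\operatorname{span}T$ for some $T\subseteq S$ with $|T|\le k$, choose one such $T$ and remove $I(\operatorname{span}T)$ from $U$.
>    - (c) Add $x$ to $S$.
> 3. Return the columns $x\in S$ with $x\notin\operatorname{conv}_k(S\setminus\{x\})$.

For non-generic data, the columns with a given support may span only part of the subspace of that support. Algorithm 2 searches for the missing directions. In it, $I(\cdot)$ refers to the current set $X$, and all draws are independent and uniform in $X$.

> **Algorithm 2.** Input: $X$, $k$ and $r$. Let $s=r^k$.
>
> 1. While $|X|>16s$:
>    - (a) Draw $p_1,p_2,p_3$, and set $D=I(\operatorname{span}\{p_1,p_2\})$.
>    - (b) If $k\ge3$ and $\Pi=\operatorname{span}\{p_1,p_2,p_3\}$ has dimension 3, let $\mathcal F$ be the family of subspaces spanned by $\Pi$ and at most $k-3$ columns. Draw $\lceil32s^2\ln(4|\mathcal F|)\rceil$ test columns. Choose $F\in\mathcal F$ such that $I(F)$ contains the most draws, and add $I(F)$ to $D$.
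>    - (c) Replace $X$ by $X\setminus D$.
> 2. Return the columns $x\in X$ with $x\notin\operatorname{conv}_k(X\setminus\{x\})$.

## 4 Analysis of the Algorithms

### 4.1 Correctness

**Lemma 1.** Let $X$ be identifiable.

1. If $\dim F\le k$, then $I(F)$ contains no atom.
2. If $W\subseteq Y\subseteq X$, then $Y$ is identifiable with the same atoms, and $W=\{y\in Y: y\notin\operatorname{conv}_k(Y\setminus\{y\})\}$.

*Proof.* The set $X\cap F$ has affine dimension at most $k-1$. By Carathéodory's theorem, each point of $I(F)$ is a convex combination of at most $k$ other columns, so it is not an atom. For the second claim, Assumption 1 passes to $Y$, and every non-atom lies in $\operatorname{conv}_k(W)$. ∎

Thus, on every identifiable input, both algorithms return $W$ when they stop.

### 4.2 Computational Cost for Generic Data

**Assumption 2 (Genericity).** If a non-atom $x$ lies in the span of a set $T\subseteq X\setminus\{x\}$ with $|T|\le k$, then $\sigma(x)\subseteq\operatorname{span}T$.

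The matrices of Proposition 1 satisfy this assumption. So does the random model of [14, Theorem 2], as the next lemma shows. Its conclusion about Assumption 1 is from [14], and we include a proof for completeness.

**Lemma 2.** Suppose that no atom is a convex combination of at most $k$ other atoms. Fix supports of sizes between 2 and $k$. Draw the weight vectors of the non-atoms independently, each with a density on its simplex. Then Assumptions 1 and 2 hold with probability one.

*Proof.* Condition on all columns except the non-atom $x$. If $\sigma(x)\not\subseteq\operatorname{span}T$, the weights that put $x$ in $\operatorname{span}T$ lie in a proper affine subspace, which has probability zero. There are finitely many pairs $(x,T)$, so Assumption 2 holds almost surely. The case $|T|=1$ shows that the columns are distinct.

Now suppose that an atom $w$ is a convex combination, with positive weights, of a set $T\subseteq X\setminus\{w\}$ with $|T|\le k$. Let $F=\operatorname{span}T$. Each non-atom $x\in T$ lies in the span of $(T\setminus\{x\})\cup\{w\}$, so $\sigma(x)\subseteq F$. Hence $w$ is a convex combination of atoms in $F$. Its own weight in this combination is less than one, because no point of $T$ equals $w$. So $w$ is a convex combination of the other atoms in $F$, and at most $k$ of them suffice by Carathéodory's theorem. This contradicts the hypothesis. ∎

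**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Let $s\le r^k$ be the number of distinct supports, and let $q=r+(k+1)s$. Then Algorithm 1 keeps at most $q$ candidates and recovers $W$ in time $\bar O(qn+q^{k+1})$.

*Proof.* Fix a support $\sigma$, and consider the non-atoms with this support that are chosen in step 2(a). Those that fail the test in step 2(b) are linearly independent, by induction. They lie in $\operatorname{span}\sigma$, so there are at most $k$ of them.

If one passes the test, then $\sigma\subseteq\operatorname{span}T$ by Assumption 2. All non-atoms with support $\sigma$ then belong to $I(\operatorname{span}T)$ and leave $U$. So each support contributes at most $k+1$ candidates, and there are at most $q$ iterations.

The searches for $T$ and the postprocessing cost $\bar O(q^{k+1})$ in total. It remains to compute $I(F)$ for $F=\operatorname{span}T$. By Assumption 2, every non-atom in $F\setminus T$ has its support in $F$. So the vertices of $\operatorname{conv}(X\cap F)$ belong to $W\cup T$, and their number $h$ is at most $r+k$. Clarkson's algorithm [6] finds the $h$ extreme points of an $n$-point set using $O(n)$ linear programs on at most $h+1$ points and $h$ scans of the set. This costs $\bar O(n)$ per iteration. ∎

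The choice in step 2(a) is arbitrary, and the algorithm does not need to know $r$ or $s$.

### 4.3 Computational Cost for Arbitrary Data

We use two classical facts. In fixed dimension, membership in the convex hull of $n$ points can be decided in $O(n)$ operations [13]. In affine dimension at most 3, the convex hull can be computed in $O(n\log n)$ operations [16].

**Theorem 3.** Fix $m$, $r$ and $k$. Under Assumption 1 alone, Algorithm 2 recovers $W$ with an expected number of arithmetic operations $O(n^{\max(1,k-3)}\log n)$.

*Proof.* In this proof, $n$ is the current size of $X$.

*Cost of one iteration.* Step 1(a) takes linear time. For $F\in\mathcal F$, let $X_F=(X\cap F)\setminus\Pi$. Enumerate the ordered tuples of at most $k-3$ columns that are independent modulo $\Pi$. Sort them by the reduced echelon form of the subspace that they span with $\Pi$. Every $x\in X_F$ is the first entry of a tuple for $F$, because it extends to a basis of $F$ modulo $\Pi$. We thus list $\mathcal F$ and all sets $X_F$ within the claimed time, and
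$$\sum_{F\in\mathcal F}(1+|X_F|)=O(n^{k-3}).\tag{1}$$
We also compute the polygon $\operatorname{conv}(X\cap\Pi)$.

For a test column $p$, we must find all $F$ with $p\in I(F)$. There are three cases.

- If $p\notin\Pi$, it lies in $O(n^{k-4})$ members of $\mathcal F$, and in none if $k=3$. Each takes $O(n)$ operations.
- If $p\in I(\Pi)$, then $p\in I(F)$ for every $F\in\mathcal F$.
- Otherwise $p$ is a vertex of the polygon, with neighbors $p'$ and $p''$. For every other $x\in X\cap\Pi$, the vector $x-p$ is a nontrivial nonnegative combination of $p'-p$ and $p''-p$. Hence $p\in I(F)$ if and only if $p\in\operatorname{conv}(X_F\cup\{p',p''\})$. By (1), these tests cost $O(n^{k-3})$ in total.

There are $O(\log n)$ test columns. Computing $I(F)$ for the chosen $F$ takes $O(n\log n)$ operations if $k\le4$, and $O(n^2)$ otherwise. One iteration therefore costs $O(n^{\max(1,k-3)}\log n)$.

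*Progress of one iteration.* Some support $\sigma$ is shared by a set $Y$ of at least $(n-r)/s\ge n/(2s)$ non-atoms.

Suppose first that a line contains at least half of $Y$, which is always the case for $k=2$. With probability at least $1/(32s^2)$, the columns $p_1,p_2$ are distinct points of this line. Then $|D|\ge n/(4s)-2\ge n/(8s)$.

Otherwise, with probability at least $1/(32s^3)$, the columns $p_1,p_2,p_3$ are non-collinear points of $Y$. Then $\operatorname{span}\sigma\in\mathcal F$ and $Y\subseteq I(\operatorname{span}\sigma)$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ the test columns estimate every ratio $|I(F)|/n$ within $1/(8s)$. In that event, $|D|\ge n/(4s)$.

So each iteration removes a constant fraction of $X$ with constant probability. The expected total cost is bounded by a geometric series, and step 2 acts on a set of constant size. ∎

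## 5 Conclusion

Identifiability and genericity give the same recovery guarantee for SSNMF, but they have different computational consequences. Generic data can be screened in linear time, down to a number of candidates independent of $n$. Under identifiability alone, the best exponent of $n$ is $\Theta(k)$, assuming the randomized ETH.

We have not determined the constant in this exponent, nor whether nearly linear time is possible for $k=5$. Our algorithms rely on exact linear dependencies, and we have not evaluated them experimentally.

## A Proof of Theorem 1: Hardness of Safe Screening

We reduce from the following problem.

**Problem 2 ($t$-SUM).**
Given: sets $Z_1,\dots,Z_t$, each containing at most $N$ integers of absolute value at most $B$, where $B$ is a positive integer.
Question: are there $z_i\in Z_i$ with $z_1+\dots+z_t=0$?

**Proposition 2.** Let $t\ge9$ and $k=t+8$. From an instance of $t$-SUM, one can construct in time $N\operatorname{poly}(t,\log B)$ a positive matrix with $4t+8$ rows, at most $8tN+24t$ columns and entries of $O(t\log(tB))$ bits. If the instance has exactly one solution, the matrix is identifiable with sparsity $k$ and $r=32t$ atoms, and the solution can be read from the atoms.

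The matrix contains two copies of the instance, called *sides*. On each side, the numbers are placed on parabolas, so that the columns of the solution are hidden among points in convex position. The redundant columns of one side can be expressed only with the help of the solution on the other side.

### A.1 The Construction

**Triangles.** For an integer $z$ with $|z|\le B$, define
$$\gamma(z)=(z,2z^2),\qquad \ell_z(u,v)=v-4zu+2z^2,$$
$$\Delta_z=\{(u,v):\ 1\le\ell_z(u,v)\le10B^2+1-|u-z|\}.$$
Note that $\ell_z(\gamma(z'))=2(z'-z)^2$. The vertices of the triangle $\Delta_z$ are given by $(u-z,\ell_z)=(\pm10B^2,1)$ and $(0,10B^2+1)$. Their coordinates are integers of absolute value at most $43B^3$.

For every integer $z'\neq z$ with $|z'|\le B$,
$$\|p-\gamma(z')\|_\infty\le\tfrac1{6B}\quad\Longrightarrow\quad p\in\Delta_z.\tag{2}$$
Indeed, at $\gamma(z')$ we have $\ell_z\ge2$ and $\ell_z+|u-z|\le8B^2+2B\le10B^2$. Moving to $p$ changes each quantity by at most $(4B+2)/(6B)\le1$.

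**Coordinates.** A *class* is a triple $\varphi=(b,i,c)\in\{0,1\}\times\{1,\dots,t\}\times\{0,1\}$, and $b$ is its side. We work in dimension $d=4t+8$. Each class has an *indicator coordinate*, with unit vector $e_\varphi$. Each side $b$ has a block of four further coordinates, and $[a]_b$ denotes the vector $a\in\mathbb R^4$ placed in that block.

**Items.** For each side $b$, each $i$ and each $z\in Z_i$, we create four columns, called *items of value $z$*:

- one item $e_{(b,i,0)}+[\gamma(z),0,0]_b$ of class $(b,i,0)$;
- three items $e_{(b,i,1)}+[\gamma(z),p]_b$ of class $(b,i,1)$, one for each vertex $p$ of $\Delta_z$.

**Locks.** The *key* of $\varphi=(b,i,c)$ is the following set of $t$ classes on the opposite side:
$$\mathcal K(\varphi)=\{(1-b,i,1)\}\cup\{(1-b,l,0):l\neq i\}.$$
Define an injective affine map on $\mathbb R^5$ by
$$g_\varphi(y)=(t+1)\big(e_\varphi+[y_1,y_2,y_3,y_4]_b\big)-\sum_{\psi\in\mathcal K(\varphi)}e_\psi-[0,y_5,y_1,y_2]_{1-b}.$$

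Let $R=50tB^3$, and let $\Sigma\subset\mathbb R^5$ be the simplex given by $y_j\ge-R$ and $\sum_j(y_j+R)\le10R$. It has integer vertices and contains $[-R,R]^5$. Set
$$C=9R(t+1),\qquad Q=(2Cd)^d,\qquad\eta=\frac1{Q+1},$$
$$\xi_b=[\eta,\eta^2,\eta^3,\eta^4]_b+[0,\eta^5,\eta^6,\eta^7]_{1-b}.$$

The six *locks* of class $\varphi$ are the columns $g_\varphi(y)+\xi_b$, where $y$ is a vertex of $\Sigma$. The items and these vectors $g_\varphi(y)$ have integer entries of absolute value at most $C$.

**Nonnegativity.** The indicator coordinates of every column sum to one. So a nonnegative combination of columns that equals a column is convex. Adding $C+1$ times the sum of the indicator rows to every row is an invertible linear map, and it makes the matrix positive. This map and the scaling of columns preserve which columns are nonnegative combinations of which others. We may therefore work with the columns as defined above.

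Assume from now on that $(z_1^*,\dots,z_t^*)$ is the only solution. Let $W$ consist of the $24t$ locks and, in every class $(b,i,c)$, the items of value $z_i^*$. There are $8t$ such items, so $|W|=32t$.

### A.2 Sparse Separability

**Lemma 3.** Every column belongs to $\operatorname{conv}_k(W)$.

*Proof.* Let $x=e_\varphi+[a]_b$ be an item of class $\varphi=(b,i,c)$ and value $z\neq z_i^*$. Put
$$\theta=2\sum_l(z_l^*)^2,\qquad y_j=a_j-\frac{\eta^j}{t+1}\ \ (1\le j\le4),\qquad y_5=\theta+\eta^5,$$
and $p=(y_1-\eta^6,\,y_2-\eta^7)$. Since $y\in[-R,R]^5$, the vector
$$g_\varphi(y)+\xi_b=(t+1)x-\sum_{\psi\in\mathcal K(\varphi)}e_\psi-[0,\theta,p]_{1-b}\tag{3}$$
is a convex combination of six locks.

We have $\|p-\gamma(z)\|_\infty\le2\eta\le1/(6B)$, so $p\in\Delta_{z_i^*}$ by (2). Hence $e_{(1-b,i,1)}+[\gamma(z_i^*),p]_{1-b}$ is a convex combination of three items of $W$. Add to it the $t-1$ items of $W$ in the classes $(1-b,l,0)$ with $l\neq i$. Because $\sum_lz_l^*=0$, the sum is
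$$\sum_{\psi\in\mathcal K(\varphi)}e_\psi+[0,\theta,p]_{1-b}.$$
Adding (3) expresses $(t+1)x$ with $6+3+(t-1)=k$ columns of $W$. ∎

### A.3 Identifiability

We must exclude unintended combinations, in particular those that mix several numbers from one set $Z_l$. This is the role of the shift $\xi_b$. Let $E_b$ be the seven-dimensional coordinate subspace on which $\xi_b$ is supported.

**Lemma 4.** Let $A=a_0+\operatorname{span}\{a_1,\dots,a_h\}$, where the vectors $a_j\in\mathbb Z^d$ have entries of absolute value at most $2C$. If $\xi_b\in A$, then $E_b\subseteq A$.

*Proof.* We may assume that $a_1,\dots,a_h$ are independent and that $h<d$. Then $x\in A$ if and only if all maximal minors of $[a_1,\dots,a_h,x-a_0]$ vanish. Each minor is an affine function of $x$ with integer coefficients of absolute value at most $d!(2C)^d\le Q$.

Substituting $\xi_b$ gives an integer polynomial with the root $\eta=1/(Q+1)$. Its coefficients are the constant term of the minor and the seven coefficients along $E_b$. If this polynomial were nonzero, $Q+1$ would divide its leading coefficient, which is impossible. So every minor vanishes on $E_b$. ∎

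**Lemma 5.** No column of $W$ is a convex combination of at most $k$ other columns.

*Proof.* The six locks of class $\varphi$ are affinely independent. They are the only columns at which the indicator coordinate of $\varphi$ attains its maximum $t+1$. So every lock is a vertex of the convex hull of all columns.

Let $w\in W$ be an item of class $\varphi=(b,i,c)$, and write $z=z_i^*$. Suppose that
$$w=\sum_{x\in S}\lambda_xx,\qquad\lambda_x>0,\quad w\notin S,\quad|S|\le k.\tag{4}$$

*Step 1: the classes in $S$.* Each column has exactly one positive indicator entry, that of its class. Only locks have negative indicator entries, and these lie on the opposite side.

If $S$ contains no lock, all its columns are items of class $\varphi$. Applying $\ell_z$ to the first two coordinates of block $b$ shows that they all have value $z$. But the items of class $\varphi$ and value $z$, which include $w$, are affinely independent. So $S$ contains a lock.

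The indicator entries of $w$ are nonnegative. A lock in $S$ therefore forces $S$ to contain a column from each of the $t$ classes of its key. Locks on both sides would give $|S|\ge2t>k$, so all locks of $S$ lie on one side.

No column of $S$ has a negative indicator entry on that side. It follows that this side is $b$, and that all columns of $S$ on side $b$ have class $\varphi$. Let $\delta>0$ be the total weight of the locks. The columns of $S$ on side $1-b$ are items. Their classes are exactly those of $\mathcal K(\varphi)$, and each of these classes has total weight $\delta$.

*Step 2: each class of the key uses a single value.* Write $\bar x=x-\xi_b$ for a lock of $S$, and $\bar x=x$ for an item. Consider the affine space
$$A=\Big\{\beta w-\sum_{x\in S}\mu_x\bar x:\ \beta,\mu_x\in\mathbb R,\ \sum_{x\text{ a lock}}\mu_x=1\Big\}.$$
Fix a lock $f\in S$. Then $A$ passes through $-\bar f$, and its directions are spanned by $w$, the items of $S$, and the differences $\bar x-\bar f$ for the other locks $x\in S$. These are $|S|$ integer vectors with entries of absolute value at most $2C$. In particular, $\dim A\le k$.

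Dividing (4) by $\delta$ shows that $\xi_b\in A$, so $E_b\subseteq A$ by Lemma 4. Hence $0\in A$, and $A$ is a linear subspace containing $w$ and every item of $S$.

Suppose that two items of $S$ in one class of $\mathcal K(\varphi)$ have different values. Modulo $E_b$, their difference is a nonzero multiple of $[1,0,0,0]_{1-b}$. Then $A$ contains all eight block directions. It consequently also contains $e_\varphi$ and the $t$ vectors $e_\psi$ with $\psi\in\mathcal K(\varphi)$. This gives $\dim A\ge t+9>k$, a contradiction.

Thus the class of $\mathcal K(\varphi)$ with index $l$ uses a single value $z_l\in Z_l$. The first coordinate of block $1-b$ in (4) reads $0=\delta\sum_lz_l$. By uniqueness of the solution, $z_i=z_i^*=z$.

*Step 3: a separating form.* Write $x_\psi$ for an indicator coordinate of $x$, and $x^b_j$ for coordinate $j$ of block $b$. Define
$$\Lambda(x)=\big(x^b_2-4zx^b_1+2z^2x_\varphi\big)+(t+1)\big(x^{1-b}_4-4zx^{1-b}_3+2z^2x_{(1-b,i,1)}\big).$$
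This linear form takes the following values.

- On an item of class $\varphi$ and value $z'$, it equals $2(z'-z)^2\ge0$. In particular, $\Lambda(w)=0$.
- On an item of class $(1-b,l,0)$, it vanishes.
- On an item of class $(1-b,i,1)$ and value $z$, it equals $(t+1)\ell_z(p)\ge t+1$, where $p$ is a vertex of $\Delta_z$.
- On $g_\varphi(y)$, it equals $(t+1)\ell_z(y_1,y_2)-(t+1)\ell_z(y_1,y_2)=0$. On a lock of class $\varphi$ it therefore equals $\Lambda(\xi_b)$, and $|\Lambda(\xi_b)|\le(t+2)(4B+1)\eta<1$.

By Steps 1 and 2, these cases cover $S$. Applying $\Lambda$ to (4) gives $0\ge\delta(t+1)-\delta>0$, a contradiction. ∎

Lemmas 3 and 5 prove Proposition 2. The bound on the bit length follows from $\log Q=O(t\log(tB))$.

### A.4 Completion of the Proof

Fix $k\ge17$ and $t=k-8$. Implicit constants may depend on $k$.

*Making the solution unique.* We use subsampling, in the spirit of [18]. For $i=1,\dots,t$ in turn, choose $j$ uniformly in $\{0,\dots,\lceil\log_2N\rceil\}$, and keep each element of $Z_i$ independently with probability $2^{-j}$.

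Suppose that $h\ge1$ elements of $Z_i$ occur in solutions just before this step. If $j=\lceil\log_2h\rceil$, exactly one of them survives with probability $h2^{-j}(1-2^{-j})^{h-1}\ge1/6$. So a solvable instance becomes uniquely solvable with probability $\Omega(\log^{-t}N)$.

*Reducing the number of rows.* Multiply the matrix of Proposition 2 on the left by a $(k+1)\times d$ matrix with independent entries, uniform in $\{1,\dots,100(k+1)n^{k+1}\}$. The product is positive. By the Schwartz–Zippel lemma and a union bound, with probability at least $0.99$ every independent set of at most $k+1$ columns stays independent. The linear relations among any $k+1$ columns are then unchanged, so Lemmas 3 and 5 still hold.

*Solving $t$-SUM.* Suppose that a bounded-error algorithm recovers $W$ in time $n^aL^{O(1)}$, with $a\ge1$. Subsample the instance, build the matrix, reduce its rows and run the algorithm. Abort at the time bound, since the promise may fail, and verify the tuple read from the output. After $O(\log^tN)$ repetitions, this solves $t$-SUM with bounded error in time $N^a(\log N+\log B)^{O(1)}$.

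*Applying the ETH.* The sparsification lemma [12] and the textbook reduction from 3-SAT to SUBSET-SUM give the following consequence of the randomized ETH. For some $c'>0$, no bounded-error algorithm solves SUBSET-SUM on $\nu$ integers of $O(\nu)$ bits in time $O(2^{c'\nu})$.

Split such an instance into $t$ groups of nearly equal size. Let $Z_i$ be the set of subset sums of group $i$, and subtract the target from each element of $Z_1$. This gives a $t$-SUM instance with $N=2^{\lceil\nu/t\rceil}$ and $\log B=O(\nu)$.

Set $\alpha=c'/5$ and $k_0=\max(17,\lceil1/\alpha\rceil)$, and let $k\ge k_0$. Since $k<2t$, a recovery algorithm with exponent $a=2\alpha k$ would solve SUBSET-SUM in time $2^{4\alpha\nu}\nu^{O(1)}=O(2^{c'\nu})$. No such algorithm exists, which proves part 1.

For part 2, apply the screening rule $n-r$ times, deleting the returned column each time. By Lemma 1, every intermediate matrix is identifiable with the same atoms, so exactly $W$ remains. The expected time is at most $n^{\alpha k+1}L^{O(1)}\le n^{2\alpha k}L^{O(1)}$. Markov's inequality turns this into a bounded-error recovery algorithm with the exponent just excluded. ∎
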